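# The Price of Uniformity: Uniform-PAC Lower Bounds for RL with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform-PAC guarantee bounds the number of $\epsilon$-suboptimal episodes for all $\epsilon$ at once. Wu, He and Gu (2023) obtained such a guarantee under bounded eluder dimension and asked whether it extends to low Bellman rank and bilinear classes. We show that, in their protocol, it does not. There is a problem with two actions, horizon three and Bellman rank two that admits $\tilde O(\sqrt K)$ regret and an $\tilde O(\epsilon^{-2})$ PAC bound for each fixed $\epsilon$, but no polynomial uniform-PAC bound. We also determine how far their dependence on the eluder dimension $d_E$ can be improved at horizon two. With $A\le d_E$ actions, the factor $d_E$ can be lowered to $\sqrt{Ad_E}$ and no further. When the eluder dimension grows as $\epsilon^{-d}$, their exponent $2+d$ can be lowered to exactly $1+\sqrt{1+d}$. Finally, Bellman completeness restores an $\tilde O(\epsilon^{-2})$ uniform-PAC bound under low Bellman eluder dimension.

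## 1 Introduction

Reinforcement learning (RL) algorithms are usually judged by their regret, or by the number of episodes in which they miss a prescribed accuracy. Dann et al. (2017) combined the two criteria in the uniform-PAC guarantee, which asks a single run to be PAC at every accuracy. This stronger requirement has been met at little extra cost in tabular MDPs, in linear MDPs (He et al., 2021), and in model classes of bounded eluder dimension (Wu et al., 2023). The last of these works proves the bound $\tilde O(H^3d_Kd_E/\epsilon^2)$, where $d_K$ measures metric entropy.

In their Section 5.3, Wu et al. leave open the extension to Bellman rank, Bellman eluder dimension and bilinear classes. They point to an obstacle: these conditions concern expected Bellman errors, which one episode does not reveal. We show that the obstacle defeats every algorithm. Our contributions are as follows.

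- **Low Bellman rank does not imply uniform-PAC learnability.** We construct a problem of Bellman rank two that is PAC learnable at each accuracy and has $\tilde O(\sqrt K)$ regret, but has no polynomial uniform-PAC bound (Theorem 4.3(c) and Proposition 5.3). Randomized policies are allowed, and the initial states are i.i.d.
- **The optimal dependence on the eluder dimension at horizon two.** We prove the lower bounds $\sqrt{Ad_E}/\epsilon^2$ and $\epsilon^{-1-\sqrt{1+d}}$ (Theorem 4.3(a,b)). A new algorithm matches both up to entropy and logarithmic factors (Corollary 5.2).
- **Completeness removes the obstacle.** With Bellman completeness, low Bellman eluder dimension gives an $\tilde O(\epsilon^{-2})$ uniform-PAC bound (Theorem 5.4).

**Table 1.** Uniform-PAC bounds up to logarithmic factors. A lower bound restricts guarantees that hold for all $\epsilon$ simultaneously.

| Setting | Wu et al. (2023) | Our upper bound | Our lower bound |
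|---|---|---|---|
| $H=2$, eluder dimension $d_E\ge 3A$ | $d_Kd_E/\epsilon^2$ | $d_K\sqrt{Ad_E}/\epsilon^2$ | $\sqrt{Ad_E}/\epsilon^2$ |
| $H=2$, eluder dimension $\epsilon^{-d}$ | $\epsilon^{-2-d}$ | $\epsilon^{-1-\sqrt{1+d}}$ | same exponent |
| Bellman rank two, realizability | open | – | no polynomial bound |
| Bellman eluder dimension $d_{BE}$, completeness | open | $H^2d_Kd_{BE}/\epsilon^2$ | – |

## 2 Related Work

### 2.1 Uniform-PAC Guarantees

Dann et al. (2017) showed that a given algorithm can have a PAC or regret bound without being uniform-PAC. Our separation concerns problems: it rules out all algorithms. Further positive results include last-iterate guarantees (Liu et al., 2024) and linear $Q^\pi$-realizability with deterministic dynamics (Ke et al., 2026).

The closest separation we know is due to Sukenik and Merlis (2026). They show that not knowing $\epsilon$ increases the instance-dependent *expected* number of mistakes in multi-armed bandits. Both of their regimes remain polynomial.

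### 2.2 RL with General Function Approximation

Bellman rank (Jiang et al., 2017), bilinear classes (Du et al., 2021) and Bellman eluder dimension (Jin et al., 2021) give PAC bounds under realizability. Square-root regret is known for low Bellman rank (Dong et al., 2020), and for low Bellman eluder dimension with completeness (Jin et al., 2021).

Our proofs borrow several ideas. Classes in which each alternative raises one context-action pair give gap-dependent and variance-dependent lower bounds in Foster and Rakhlin (2020), Foster et al. (2021) and Jia et al. (2024). Trade-offs between two kinds of error appear in apple tasting (Helmbold et al., 2000) and in Lattimore (2015). Planting random labels on states that never repeat is a device from offline RL (Foster et al., 2022). The upper bounds use defensive forecasting (Vovk et al., 2005), inverse gap weighting as analyzed by Foster and Rakhlin (2020), and the counting argument of Russo and Van Roy (2013).

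## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The symbol $\tilde O$ hides logarithmic factors. We take measurability for granted, and we assume that maxima defining an optimistic choice are attained.

### 3.1 Episodic MDPs and the Uniform-PAC Guarantee

We follow the MDP protocol of Wu et al. (2023). The horizon is $H$, there are $A$ actions, the reward $r$ is known, and the transitions are unknown. In episode $k$ the learner sees $s_{k,1}$ and chooses a possibly randomized policy $\pi_k$. Define
$$\Delta_k=V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1}),\qquad N_\epsilon=\#\{k\ge1:\Delta_k>\epsilon\},\qquad \mathrm{Regret}(K)=\sum_{k\le K}\Delta_k .$$
The gap is measured at the realized initial state, as in He et al. (2021) and Wu et al. (2023). Dann et al. (2017) instead average it over the initial distribution. Our lower bounds rely on the former convention.

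An *environment* is an MDP together with a source of initial states. A *problem* is a known family of environments. An algorithm has *uniform-PAC bound* $C\epsilon^{-p}$ if, in every environment, with probability at least $1-\delta$, we have $N_\epsilon\le C\epsilon^{-p}$ for all $\epsilon>0$. In the lower bounds, $\delta=0.1$ and $C\ge1$.

### 3.2 One-Decision Problems

Let $\mathcal F$ be a class of $[0,1]$-valued functions of a context $x$ and an action $a$. In a *one-decision problem*, the initial state determines a possibly unknown distribution $\mu_k$ over contexts. The learner observes $x_k\sim\mu_k$ and plays $a_k\sim\pi_k(\cdot|x_k)$. It receives $y_k\in[0,1]$ with conditional mean $f^*(z_k)$, where $z_k=(x_k,a_k)$ and $f^*\in\mathcal F$. Thus
$$\Delta_k=\mathbb E_{x\sim\mu_k}\Big[\max_af^*(x,a)-\sum_a\pi_k(a|x)f^*(x,a)\Big].$$

Every model-based problem with $H=2$ has this form after rescaling by $1/2$. The last action is greedy for $r$, and we take $f_P(s,a)=\frac12\big(r(s,a)+\langle P(\cdot|s,a),\max_{a'}r(\cdot,a')\rangle\big)$. Up to a known shift and the rescaling, this is a restriction of the value-targeted class of Wu et al.

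### 3.3 Complexity Measures

Let $\mathcal N(\alpha)$ be the size of a smallest subset of $\mathcal F$ that is an $\alpha$-cover in the supremum norm. The *entropy assumption* of Wu et al. is that $\log\mathcal N(\alpha)\le d_K\log(1/\alpha)$ for $0<\alpha\le1$.

**Definition 3.1.** For a class $\Phi$ of real functions, $\mathrm{el}(\Phi,\eta)$ is the greatest length of a sequence $(z_i,\phi_i)$ with $\phi_i\in\Phi$ such that, for some $t\ge\eta$ and all $i$,
$$|\phi_i(z_i)|>t\qquad\text{and}\qquad\sum_{j<i}\phi_i(z_j)^2\le t^2 .$$

No point and no function can occur twice in such a sequence. The eluder dimension is $\dim_E(\mathcal F,\eta)=\mathrm{el}(\mathcal F-\mathcal F,\eta)$. Our upper bounds need only the centered version of Foster et al. (2021), namely $D(\eta)=\max\{1,\sup_{f^*\in\mathcal F}\mathrm{el}(\mathcal F-f^*,\eta)\}$. It satisfies
$$D(\eta)\le\max\{1,\dim_E(\mathcal F,\eta)\}\qquad\text{and}\qquad D(\eta)\le2\mathcal N(\eta/8).\tag{1}$$
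For the second inequality, suppose that three witnesses $f_i,f_j,f_k$ with $i<j<k$ share a cover element. Then $|f_k-f^*|>3t/4$ at both $z_i$ and $z_j$, which is impossible because $2(3/4)^2>1$.

Now let $\mathcal Q$ be a class of tuples $Q=(Q_1,\dots,Q_H)$, with $Q_{H+1}=0$. It is *realizable* if it contains $Q^*$. The residuals are $e_h^Q=Q_h-\mathcal TQ_{h+1}$, where $\mathcal T$ is the Bellman optimality operator. We write $\pi_Q$ for the greedy policy of $Q$.

**Definition 3.2.** For each $h$, consider the matrix with rows $(s,\pi)$, columns $Q\in\mathcal Q$, and entries $\mathbb E_\pi[e_h^Q(s_h,\pi_Q(s_h))\mid s_1=s]$. The *Bellman rank* is the largest rank of these matrices.

Let $\mathcal D_h$ be the set of laws of $(s_h,a_h)$ obtained by running some $\pi_Q$ from some initial state. The *Bellman eluder dimension* $d_{BE}(\eta)$ is $\max_h\mathrm{el}(\Phi_h,\eta)$, where $\Phi_h$ consists of the maps $\varrho\mapsto\mathbb E_\varrho e_h^Q$ on $\mathcal D_h$.

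These are the rank of Jiang et al. (2017) and the $\mathcal D_{\mathcal F}$ dimension of Jin et al. (2021), taken jointly over all initial states. Averaging rows cannot increase rank. So the usual Bellman rank, for any initial distribution, is at most the one defined here.

## 4 Uniform-PAC Lower Bounds

### 4.1 The Hard Instances

A *block* has parameters $M\ge3$, $A\ge2$ and $\gamma\in(0,1/4]$. Its contexts are $[M]\cup\{\bot\}$ and its actions are $0,\dots,A-1$. Put $\Theta=[M]\times[A-1]$. The class of the block consists of
$$f_0(x,a)=\begin{cases}\frac12&\text{if }x\in[M]\text{ and }a=0,\\ \frac12-\gamma&\text{otherwise,}\end{cases}\qquad f_\theta=f_0+2\gamma\mathbf 1_{\{\theta\}}\quad(\theta\in\Theta).$$
Playing $a$ at $x$ leads to the state *win* with probability $f^*(x,a)$ and to *lose* otherwise. Both of these states lead to *lose*. The reward is one at *win* and zero elsewhere. Let $\nu$ give mass $1/2$ to $\bot$ and mass $1/(2M)$ to each other context.

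**The visible version ($H=2$).** The initial state is a context drawn from $\nu$. Every optimal value function equals one at *win* and zero at *lose*. Hence the value-targeted class of Wu et al. has the same covering numbers and eluder dimension as $\mathcal F$.

**The hidden version ($H=3$).** An environment also specifies an integer $S$ and labels $\tau:[S]\to\{0,1\}$, which the learner is not told. The initial state $s$ is uniform on $[S]$. Every action at $s$ leads to a context drawn from $\mu^{\tau(s)}$. If $f^*=f_0$, then $\mu^0=\mu^1=\nu$. If $f^*=f_\theta$ with $\theta=(x^\circ,a^\circ)$, then
$$\mu^1=b\,\delta_{x^\circ}+(1-b)\,\delta_\bot,\qquad\mu^0=\frac{\nu-\kappa\mu^1}{1-\kappa},\qquad b=\frac{M+1}{4M},\quad\kappa=\frac2{M+1}.$$
Since $\kappa b=1/(2M)$ and $\kappa\le1/2$, the measure $\mu^0$ is a probability distribution. Moreover,
$$\kappa\mu^1+(1-\kappa)\mu^0=\nu,\qquad\mu^1(x^\circ)>\tfrac14,\qquad\mu^0(x^\circ)=0,\qquad\max_{x\in[M]}\mu^0(x)\le\tfrac1M.\tag{2}$$
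The value class $\mathcal Q$ consists of the tuples $Q^f$, for $f\in\mathcal F$, given by $Q_1^f\equiv\mathbb E_\nu\max_af(x,a)$, $Q_2^f=f$ and $Q_3^f=r$.

We chose $b$ so that both labels have the same optimal value. The value class therefore need not encode the labels, although the labels determine which episodes are costly.

**Unions.** Given blocks on disjoint contexts and initial states, let $\mathcal F$ contain the function that equals $f_0$ on every block, together with all functions obtained from it by raising one pair $\theta$ in one block. An environment uses a single block. The tuples $Q^f$ are defined block by block.

**Lemma 4.1.** In the hidden version of any block or union, $\mathcal Q$ is realizable and has the same covering numbers as $\mathcal F$. In every environment the Bellman rank is at most two, with factors of norm at most $\sqrt2$. If $A=2$, then $d_{BE}(\eta)\le\max\{2,1/\eta\}$ for all $\eta$, and $d_{BE}(\eta)\le2$ for $\eta\ge2\gamma/M$.

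### 4.2 Main Results

All of our lower bounds come from a conflict between a mistake bound at one accuracy and low regret.

**Theorem 4.2.** Fix a block in either version. Let $n\ge\gamma^{-2}$ and $T=\lceil8Mn\rceil$. Suppose that, in every environment, an algorithm satisfies each of $N_{\gamma/8}\le n$ and $\mathrm{Regret}(T)\le R$ with probability at least $0.9$. Then
$$R\ge\frac{M(A-1)}{32\gamma}.$$

**Theorem 4.3.** Each of the following holds both in the visible version and in the hidden version, where the Bellman rank is at most two.

(a) For all integers $A\ge2$ and $d_E\ge3A$, there is a class of at most $d_E+1$ functions, with eluder dimension at most $d_E$ at every scale, for which every uniform-PAC bound $C/\epsilon^2$ has $C\ge10^{-4}\sqrt{Ad_E}$.

(b) For every $d>0$, there is a two-action class with $\mathcal N(\alpha)\le\alpha^{-d}$ and $\dim_E(\mathcal F,\alpha)\le\alpha^{-d}$ for $0<\alpha\le1$, for which every uniform-PAC bound $C\epsilon^{-p}$ has $p\ge1+\sqrt{1+d}$.

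(c) There is a two-action class with $\log\mathcal N(\alpha)=O(\log^2(2/\alpha))$ that has no uniform-PAC bound $C\epsilon^{-p}$ for any $C$ and $p$.

**Consequences for more general RL classes.** Problems of low Bellman rank are bilinear classes (Du et al., 2021). By Lemma 4.1 and part (c), realizability together with low Bellman rank, low bilinear rank or low Bellman eluder dimension gives no uniform-PAC bound polynomial in that parameter, the entropy and $1/\epsilon$.

The exact entropy assumption does not restore the rate $\epsilon^{-2}$, since part (b) satisfies it with $d_K=d$. Finiteness of the class does not help either: in part (a), the constant is exponential in $\log|\mathcal Q|$.

**Deterministic policies.** In the bandit section of Wu et al., the gap is that of the action actually played. Under $f_0$ in the visible version, this makes every gap $0$ or $\gamma$. Theorem 4.2 then applies with $R=\gamma n$ and gives $n\ge M(A-1)/(32\gamma^2)$. So linear dependence on $d_E$ is necessary for that criterion. The improvement in the next section uses the randomized policies that their MDP protocol permits.

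## 5 Matching Uniform-PAC Upper Bounds

### 5.1 Algorithm

Consider a one-decision problem with finite covering numbers, and fix $\delta\in(0,1/2]$. For $l\ge1$, let $\alpha_l=2^{-l}$, let $G_l$ be a smallest $\alpha_l$-cover, and let $[f]_l$ be an element of $G_l$ nearest to $f$. Put
$$\beta(\alpha)=\log\frac{\mathcal N(\alpha)}{\alpha\delta},\qquad\beta_l=\beta(\alpha_l),\qquad\psi_l(u)=\mathrm{sign}(u)\,(|u|-3\alpha_l)_+ .$$
The threshold in $\psi_l$ keeps the discretization error from accumulating over an infinite run.

**Forecaster.** Start with weights $W_1(l,g)=2^{-l}/|G_l|$ for $l\ge1$ and $g\in G_l$. Let $\hat f_k(z)$ be the smallest $v\in[0,1]$ such that
$$\sum_{l,g}W_k(l,g)\,\psi_l(g(z)-v)=0.\tag{3}$$
After episode $k$, multiply $W_k(l,g)$ by $1+\frac14\psi_l\big(g(z_k)-\hat f_k(z_k)\big)\big(y_k-\hat f_k(z_k)\big)$. The weights stay positive, and by (3) their sum stays equal to one. The left side of (3) is therefore continuous in $v$. It is nonnegative at $0$ and nonpositive at $1$, so the root exists.

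**Upper confidence bound.** Let $\mathcal F_k$ consist of the $f\in\mathcal F$ such that, for all $l$ and all $g\in G_l$,
$$\sum_{i<k}c_i\,(f(z_i)-y_i)\le\frac18\sum_{i<k}c_i^2+\beta_l,\qquad\text{where }c_i=\psi_l\big([f]_l(z_i)-g(z_i)\big).\tag{4}$$
Set $U_k(z)=\sup_{f\in\mathcal F_k}f(z)$, with $U_k=1$ if $\mathcal F_k$ is empty.

> **Algorithm 1.** The input is a nondecreasing function $\rho:(0,1]\to(0,1]$, extended by zero to $(-\infty,0]$. In episode $k$, at context $x$:
> 1. Let $\hat a$ maximize $\hat f_k(x,\cdot)$.
> 2. Play each $a\ne\hat a$ with probability $\rho\big(U_k(x,a)-\hat f_k(x,\hat a)\big)/A$.
> 3. Play $\hat a$ with the remaining probability, which is at least $1/A$.

### 5.2 Main Results

**Theorem 5.1.** With probability at least $1-3\delta$, the following holds for all $\epsilon\in(0,1]$ and all $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\rho(\eta)\le\epsilon/4$. Algorithm 1 satisfies
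$$N_\epsilon\le\frac{1536\,A\,\beta(\epsilon/192)}{\rho(\epsilon/8)\,\epsilon^2}+\frac{124\,D(\eta)}{\eta\,\epsilon}\,\beta\bigg(\frac{\eta}{24\sqrt{D(\eta)}}\bigg).$$
The second term may be dropped when $\eta=1$.

The first term is the cost of exploring slowly, and the second is the cost of exploring at all. Balancing them matches Theorem 4.3.

**Corollary 5.2.** Suppose that the entropy assumption holds.

(a) If the eluder dimension is at most $d_E$ at every scale and $A\le d_E$, then $\rho\equiv\sqrt{A/d_E}$ gives the uniform-PAC bound $\tilde O(d_K\sqrt{Ad_E}/\epsilon^2)$.

(b) If $D(\eta)=O(\eta^{-d})$, then $\rho(u)=u^{\sqrt{1+d}-1}$ gives the uniform-PAC bound $\tilde O(\epsilon^{-1-\sqrt{1+d}})$, with a constant depending on $A$ and the class. By (1), one may always take $d=d_K$.

*Proof.* Take the largest admissible $\eta$. In (a), either $\eta=1$ or $\eta>\epsilon/(8\rho)$, so the bound is $\tilde O\big(d_K(A/\rho+\rho d_E)/\epsilon^2\big)$. In (b), write $q=\sqrt{1+d}$. Then $\eta\asymp\epsilon^{1/q}$, and the two terms have orders $\epsilon^{-1-q}$ and $\epsilon^{-1-(1+d)/q}=\epsilon^{-1-q}$. ∎

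The next result shows that the hardness in Theorem 4.3 is caused by uniformity alone.

**Proposition 5.3.** In every one-decision problem and for each fixed $\epsilon\in(0,1]$, some algorithm satisfies
$$N_\epsilon\le96A\,\beta\big(\epsilon/(48\sqrt A)\big)/\epsilon^2$$
with probability at least $1-\delta$. Another algorithm satisfies $\mathrm{Regret}(K)\le28\sqrt{AK}\,\beta\big(1/(2\sqrt K)\big)$ for all $K$ with the same probability.

For the class in Theorem 4.3(c), these bounds are $\tilde O(\epsilon^{-2})$ and $\tilde O(\sqrt K)$.

### 5.3 The Role of Bellman Completeness

In the hidden version, the Bellman backup of an incorrect $Q_2^f$ depends on the labels. So $\mathcal Q$ is not closed under backups. Assuming this closure removes the difficulty.

**Theorem 5.4.** Let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_H$ be a realizable class of $[0,1]$-valued functions with $\mathcal T\mathcal Q_{h+1}\subseteq\mathcal Q_h$. Suppose that each $\mathcal Q_h$ satisfies the entropy assumption. There is an algorithm such that, for arbitrary initial states, with probability at least $1-3\delta$, for all $\epsilon\in(0,1]$,
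$$N_\epsilon=\tilde O\big(H^2d_K\max\{1,d_{BE}(\epsilon/(2H))\}/\epsilon^2\big).$$

## 6 Proofs of the Lower Bounds

**Proof of Theorem 4.2.** Suppose that $R<|\Theta|/(32\gamma)$.

*Step 1: the labels carry no visible information.* For $\theta\in\Theta\cup\{0\}$, let $\mathbb P_\theta$ be the law of the first $T$ episodes when $f^*=f_\theta$. In the hidden version, we define this law by taking $S=T^2$, drawing the labels independently from $\mathrm{Bernoulli}(\kappa)$, and conditioning on the $T$ initial states being distinct. The conditioning event has probability at least $1/2$ and is independent of the labels. Hence each assumed guarantee fails within these episodes with $\mathbb P_\theta$-probability at most $0.2$.

In the hidden version, every episode now has a fresh label. By (2), $x_k$ has law $\nu$ given everything the learner has seen before it. Thus, in both versions, the contexts are i.i.d. with law $\nu$, and $\theta$ affects the learner's observations only through the payoffs at the pair $\theta$.

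For $\theta=(x^\circ,a^\circ)$, define
$$Y_-=\#\{k\le T:x_k=x^\circ,\ \pi_k(a^\circ|x^\circ)<\tfrac12\},\qquad Y_+=\#\{k\le T:x_k=x^\circ,\ \pi_k(a^\circ|x^\circ)\ge\tfrac12\}.$$
Under $\mathbb P_\theta$, the event $x_k=x^\circ$ implies $\mu_k(x^\circ)>1/4$. This is immediate in the visible version. In the hidden version, (2) forces the label to be one. At $x^\circ$, every action other than $a^\circ$ loses at least $\gamma$. So each episode counted by $Y_-$ has gap greater than $\gamma/8$, and
$$\mathbb P_\theta(Y_->n)\le0.2.\tag{5}$$

*Step 2: some pair is rarely tried.* Let $\Delta_k^0$ be the gap that $\pi_k$ would have under $f_0$. The learner can compute it. Modify the algorithm so that it switches permanently to action $0$ just before playing the first policy that would make $\sum_{i\le k}\Delta_i^0$ exceed $R$. Write $\mathbb P'_\theta$ for the law of the modified learner's transcript.

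Let $Z_\theta$ count the episodes $k\le T$ with $z_k=\theta$. Under $f_0$, the gap is $\gamma$ times the conditional probability that $z_k\in\Theta$. Therefore $\sum_\theta\mathbb E_0'Z_\theta\le R/\gamma$, and we can fix $\theta$ with
$$\mathbb E_0'Z_\theta<\frac1{32\gamma^2}\le\frac n{32}.$$
The Bernoulli divergence satisfies $\mathrm{kl}(\frac12-\gamma,\frac12+\gamma)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0'\|\mathbb P_\theta')\le1/2$. By Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_0',\mathbb P_\theta')\le\tfrac12.\tag{6}$$

*Step 3: the contradiction.* Let $E$ be the event that no switch occurs and $Y_->n$. The two algorithms agree when there is no switch, so (5) gives $\mathbb P_\theta'(E)\le0.2$. Under $\mathbb P_0'$ we have three estimates.

- A switch has probability at most $0.2$, by the regret guarantee.
- The sum $Y_-+Y_+$ is binomial with mean at least $4n$. Since $n\ge16$, Chernoff's bound shows that it is at most $2n$ with probability at most $e^{-n/2}\le e^{-8}$.
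- We have $\mathbb E_0'Y_+\le2\mathbb E_0'Z_\theta\le n/16$. So $Y_+>n$ has probability at most $1/16$.

Outside these three events, $E$ occurs. Hence $\mathbb P_0'(E)>0.73$, which contradicts (6). ∎

**Lemma 6.1.** Fix a block in either version. Every uniform-PAC bound $C\epsilon^{-p}$ with $p\ge2$ satisfies
$$C\ge\frac{(A-1)\,M^{1/p}\,\gamma^{p-2}}{72\cdot8^p}.$$

*Proof.* Take $n=C(8/\gamma)^p\ge\gamma^{-2}$, so that $T\le9Mn$. Put $\epsilon_0=(9M)^{-1/p}\gamma/8$, so that $C\epsilon_0^{-p}=9Mn$. On the event of the uniform-PAC guarantee, $N_{\gamma/8}\le n$ and
$$\mathrm{Regret}(T)\le T\epsilon_0+\int_{\epsilon_0}^\infty C\epsilon^{-p}\,d\epsilon\le18Mn\epsilon_0\le18\,C\,M^{1-1/p}(8/\gamma)^{p-1}.$$
By Theorem 4.2, the last expression is at least $M(A-1)/(32\gamma)$. Rearranging proves the claim. ∎

**Proof of Theorem 4.3.** For (a), use one block with $M=\lfloor d_E/(A-1)\rfloor$ and any $\gamma$. Its functions differ only on $\Theta$, so the eluder dimension is at most $|\Theta|\le d_E$. Also $(A-1)\sqrt M\ge\frac12\sqrt{Ad_E}$. Lemma 6.1 with $p=2$ gives $C\ge\sqrt{Ad_E}/9216$.

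For (b) and (c), use a union of two-action blocks with $\gamma_j=2^{-j}$, $j\ge2$, and sizes $M_j$. Let $\Sigma(\alpha)=\sum_{j:\,2\gamma_j>\alpha}M_j$. In the blocks omitted from this sum, all functions are within $\alpha$ of one another. Therefore
$$\mathcal N(\alpha)\le1+\Sigma(\alpha)\qquad\text{and}\qquad\dim_E(\mathcal F,\alpha)\le\Sigma(\alpha).$$
Gaps are at most one, so a uniform-PAC bound with $p<2$ implies one with $p=2$. We may thus assume $p\ge2$. A bound for the union applies to each block, so Lemma 6.1 forces $M_j^{1/p}2^{-j(p-2)}$ to be bounded in $j$.

For (b), take $M_j=\lfloor2^{-d-1}(1-2^{-d})2^{jd}\rfloor$, and omit the blocks with $M_j<3$. Summing the geometric series gives $\Sigma(\alpha)\le\alpha^{-d}/2$. Hence $\mathcal N(\alpha)\le\max\{1,2\Sigma(\alpha)\}\le\alpha^{-d}$. Boundedness requires $d/p\le p-2$, that is, $p\ge1+\sqrt{1+d}$.

For (c), take $M_j=2^{j^2}$. Then $\log\mathcal N(\alpha)=O(\log^2(2/\alpha))$, while $2^{j^2/p-j(p-2)}$ is unbounded for every $p$. ∎

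## 7 Conclusion

Uniform-PAC learnability is strictly stronger than having both a PAC algorithm for every accuracy and an algorithm with square-root regret. This holds even at Bellman rank two. At horizon two, the optimal dependence on the eluder dimension is $\sqrt{Ad_E}$, and the optimal exponent under polynomial growth is $1+\sqrt{1+d}$.

Our lower bounds do not address a single fixed initial state. We have not determined whether the factor $d_K$ in Corollary 5.2(a) is necessary, or how that corollary extends to longer horizons. We make no claim of computational efficiency.

## Appendix A Proof of Lemma 4.1

Let $f^*=f_\theta$. The mean of $\max_af_\theta(x,a)$ under $\nu$ is $\frac12-\frac\gamma2+\frac\gamma{2M}$. Its mean under $\mu^1$ is $\frac12+(2b-1)\gamma$, which is the same number. By (2), so is its mean under $\mu^0$. Thus $Q^*=Q^{f^*}$ for every labelling. For $f^*=f_0$ this is immediate. The map $f\mapsto Q^f$ preserves supremum distances, so the covering numbers agree.

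For $h=1,2$, the row $(s,\pi)$ of the Bellman error matrix depends only on $\tau(s)$. For $h=3$ it is zero. Each matrix therefore has at most two distinct rows, with entries in $[-1,1]$. This gives the rank and norm bounds. The same observation gives $\mathrm{el}(\Phi_1,\eta)\le2$ and $\mathrm{el}(\Phi_3,\eta)=0$.

Now let $A=2$ and $h=2$. The block in use has $M$ nonzero residuals $f-f^*$, so $\mathrm{el}(\Phi_2,\eta)\le M$. This is less than $1/\eta$ when $\eta<2\gamma/M$.

Suppose instead that $\eta\ge2\gamma/M$. If $f^*=f_0$, or if the label is zero, every residual has mean at most $2\gamma/M$ in absolute value. Such distributions cannot occur in a sequence as in Definition 3.1. The remaining distributions are supported on the contexts $x^\circ$ and $\bot$, where all nonzero residuals coincide. At most one of them can occur. ∎

## Appendix B Proofs of the Upper Bounds

Write $\mathbb E_k$ for expectation given the earlier episodes and $s_{k,1}$. Let $\chi_l(u)=(|u|-6\alpha_l)_+^2$, which is even and convex. The definitions give
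$$|u-u'|\le3\alpha_l\quad\Longrightarrow\quad\psi_l(u)\,u'\ge\psi_l(u)^2\ge\chi_l(u').\tag{7}$$

We use two standard consequences of Ville's maximal inequality. Each holds for all $k$ simultaneously, with probability at least $1-e^{-\lambda}$.

- **(F1)** Suppose that $c_i$ is known before $\zeta_i$, and that $\zeta_i$ conditionally has mean zero and lies in an interval of length one. Then $\sum_{i\le k}c_i\zeta_i\le\frac18\sum_{i\le k}c_i^2+\lambda$. This follows from Hoeffding's lemma.
- **(F2)** If $X_i\in[0,1]$ is adapted, then $\sum_{i\le k}\mathbb E_iX_i\le2\sum_{i\le k}X_i+2\lambda$. This follows from $\mathbb E_ie^{-X_i}\le e^{-\mathbb E_iX_i/2}$.

### B.1 Three Lemmas

**Lemma B.1.** Under any policies, with probability at least $1-\delta$, for all $l$,
$$\sum_k\mathbb E_k\chi_l\big((\hat f_k-f^*)(z_k)\big)\le12\beta_l .$$

*Proof.* Fix $l$. Put $c_k=\psi_l([f^*]_l(z_k)-\hat f_k(z_k))$ and $\xi_k=\frac14c_k(y_k-\hat f_k(z_k))$. By (7), $\mathbb E_k\xi_k\ge\frac14\mathbb E_kc_k^2$. Since $|\xi_k|\le|c_k|/4\le1/4$,
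$$\frac1{1+\xi_k}=1-\xi_k+\frac{\xi_k^2}{1+\xi_k}\le1-\xi_k+\frac{c_k^2}{12}.$$
Thus $\exp(\frac16\sum_{i\le k}\mathbb E_ic_i^2)\prod_{i\le k}(1+\xi_i)^{-1}$ is a nonnegative supermartingale. With probability at least $1-2^{-l}\delta$, it never exceeds $2^l/\delta$.

Every weight is at most one, so $\prod_{i\le k}(1+\xi_i)\le2^l|G_l|$. It follows that $\sum_k\mathbb E_kc_k^2\le12\beta_l$. Apply (7) and take a union bound over $l$. ∎

**Lemma B.2.** With probability at least $1-\delta$, for all $k$ we have $f^*\in\mathcal F_k$, and every $f\in\mathcal F_k$ satisfies $\sum_{i<k}\chi_l((f-f^*)(z_i))\le3\beta_l$ for all $l$.

*Proof.* For each $l$ and $g\in G_l$, apply (F1) with $\zeta_i=y_i-f^*(z_i)$, $c_i=\psi_l(g(z_i)-[f^*]_l(z_i))$ and $\lambda=\beta_l$. The total failure probability is at most $\delta$. Since $\psi_l$ is odd, these inequalities say exactly that $f^*$ passes (4).

Let $f\in\mathcal F_k$ and $c_i=\psi_l([f]_l(z_i)-[f^*]_l(z_i))$. Then
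$$\sum_{i<k}c_i^2\le\sum_{i<k}c_i(f(z_i)-y_i)+\sum_{i<k}c_i\zeta_i\le\frac14\sum_{i<k}c_i^2+2\beta_l .$$
The first inequality is (7). The second uses (4) with $g=[f^*]_l$ and (F1) with $g=[f]_l$. Hence $\sum_{i<k}c_i^2\le3\beta_l$, and (7) completes the proof. ∎

**Lemma B.3.** Let $\Phi$ be a $[-1,1]$-valued class with $\mathrm{el}(\Phi,\eta)\le D$, where $\eta\le1\le D$. Let $\alpha_l\le\eta/(12\sqrt D)$ and $B\ge1$. Suppose that every $\phi$ in a set $\Phi^{(k)}\subseteq\Phi$ satisfies $\sum_{i<k}\chi_l(\phi(z_i))\le B$. Then $w_k=\sup_{\phi\in\Phi^{(k)}}|\phi(z_k)|$ satisfies
$$\sum_kw_k\mathbf 1\{w_k>\eta\}\le10DB/\eta .$$

*Proof.* Fix $t\in[\eta,1]$, and process the indices with $w_k>t$ in order. Choose $\phi_k\in\Phi^{(k)}$ with $|\phi_k(z_k)|>t$. Put $k$ in the first bin $I$ with $\sum_{i\in I}\phi_k(z_i)^2\le t^2$, opening a new bin if there is none. By Definition 3.1, each bin holds at most $D$ indices.

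If a bin $I$ rejects $k$, the triangle inequality gives
$$\Big(\sum_{i\in I}\chi_l(\phi_k(z_i))\Big)^{1/2}>t-6\alpha_l\sqrt D\ge t/2 .$$
So at most $4B/t^2$ bins reject any index, and at most $5B/t^2$ bins are ever opened. Hence $\#\{k:w_k>t\}\le5DB/t^2$. The sum in the lemma is therefore at most $5DB/\eta+\int_\eta^15DBt^{-2}\,dt\le10DB/\eta$. ∎

### B.2 Proof of Theorem 5.1

Work on the events of Lemmas B.1 and B.2, and put $o_k=U_k-f^*\ge0$. For $\eta=2^{-j}$ with $j\ge1$, let $m$ be the least index with $\alpha_m\le\eta/(12\sqrt{D(\eta)})$. Apply Lemma B.3 to $\mathcal F_k-f^*$ with $B=3\beta_m$, and then (F2) with $\lambda=\log(2^j/\delta)\le\beta_m$. Outside a further event of probability $\delta$, for all such $\eta$,
$$\sum_k\mathbb E_k\big[o_k(z_k)\mathbf 1\{o_k(z_k)>\eta\}\big]\le62D(\eta)\beta_m/\eta.\tag{8}$$
For $\eta=1$ the left side is zero.

Fix $\epsilon$ and an admissible $\eta$. Choose $l$ with $\epsilon/192<\alpha_l\le\epsilon/96$. Then
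$$v>\epsilon/8\quad\Longrightarrow\quad\chi_l(v)\ge v^2/4\ge\epsilon v/32.\tag{9}$$
Fix $k$ and a context $x$, and drop both from the notation. Let $a^*$ be optimal, and put $L=\sum_a\pi(a)\chi_l(\hat f(a)-f^*(a))$. The gap at $x$ equals
$$\underbrace{f^*(a^*)-\hat f(\hat a)}_{\mathrm I}+\underbrace{\pi(\hat a)\big(\hat f(\hat a)-f^*(\hat a)\big)}_{\mathrm{II}}+\underbrace{\sum_{a\ne\hat a}\pi(a)\big(\hat f(\hat a)-f^*(a)\big)}_{\mathrm{III}} .$$

Suppose that $\mathrm I>\epsilon/8$. Since $U(a^*)\ge f^*(a^*)$, we have $\pi(a^*)\ge\rho(\epsilon/8)/A$, whether or not $a^*=\hat a$. Also $f^*(a^*)-\hat f(a^*)\ge\mathrm I$. By (9), in all cases,
$$\mathrm I\le\frac\epsilon8+\frac{32A}{\epsilon\rho(\epsilon/8)}L .$$
Likewise, (9) gives $\mathrm{II}\le\epsilon/8+32L/\epsilon$.

Consider a positive summand of III. Both $U(a)-\hat f(\hat a)$ and $\hat f(\hat a)-f^*(a)$ are then positive, and their sum is $o(a)$. If $o(a)\le\eta$, the summand is at most $\eta\rho(\eta)/A$. Otherwise it is at most $\pi(a)o(a)$. Hence
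$$\mathrm{III}\le\frac\epsilon4+\sum_a\pi(a)o(a)\mathbf 1\{o(a)>\eta\}.$$

Averaging over $x\sim\mu_k$ gives
$$\Delta_k\le\frac\epsilon2+\frac{64A}{\epsilon\rho(\epsilon/8)}\mathbb E_k\chi_l\big((\hat f_k-f^*)(z_k)\big)+\mathbb E_k\big[o_k(z_k)\mathbf 1\{o_k(z_k)>\eta\}\big].$$
Whenever $\Delta_k>\epsilon$, the last two terms add up to more than $\epsilon/2$. Summing them with Lemma B.1 and (8) proves the theorem. ∎

### B.3 Proof of Proposition 5.3

Play each $a\ne\hat a$ with probability $1/\big(A+\lambda_k(\hat f_k(x,\hat a)-\hat f_k(x,a))\big)$, and play $\hat a$ otherwise. By Foster and Rakhlin (2020, Lemma 3), the gap at $x$ is at most
$$\frac{2A}{\lambda_k}+\frac{\lambda_k}4\sum_a\pi_k(a|x)(\hat f_k-f^*)^2(x,a).$$
Since $u^2\le2\chi_l(u)+72\alpha_l^2$, for every $l$,
$$\Delta_k\le\frac{2A}{\lambda_k}+18\lambda_k\alpha_l^2+\frac{\lambda_k}2\mathbb E_k\chi_l\big((\hat f_k-f^*)(z_k)\big).$$

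For the first claim, take $\lambda_k=8A/\epsilon$ and the least $l$ with $\alpha_l\le\epsilon/(24\sqrt A)$. The first two terms total at most $\epsilon/2$, so Lemma B.1 gives $N_\epsilon\le96A\beta_l/\epsilon^2$.

For the second claim, take $\lambda_k=\sqrt{Ak}$ and the least $l\ge1$ with $\alpha_l\le K^{-1/2}$. Summing gives $\mathrm{Regret}(K)\le(22+6\beta_l)\sqrt{AK}$, and $\beta_l\ge1$. ∎

### B.4 Proof of Theorem 5.4

Let $G_{h,l}$ be a smallest $\alpha_l$-cover of $\mathcal Q_h$, and put $B_l=\log(2^lH\max_h|G_{h,l}|^2/\delta)$. Write $z_{i,h}=(s_{i,h},a_{i,h})$ and
$$\mathrm{td}_{i,h}(Q)=Q_h(z_{i,h})-r(z_{i,h})-\max_aQ_{h+1}(s_{i,h+1},a).$$
In episode $k$, retain $Q$ if, for all $h$, $l$ and $g\in G_{h,l}$,
$$\sum_{i<k}c_i\,\mathrm{td}_{i,h}(Q)\le\frac18\sum_{i<k}c_i^2+B_l,\qquad\text{where }c_i=\psi_l\big(([Q_h]_l-g)(z_{i,h})\big).$$
As in GOLF (Jin et al., 2021), play the greedy policy of a retained $Q^k$ that maximizes $\max_aQ_1(s_{k,1},a)$. By (F1) and a union bound, $Q^*$ is always retained, except with probability $\delta$.

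For a retained $Q$, let $\tilde Q=([Q_h]_l)_h$ and take $g=[\mathcal T\tilde Q_{h+1}]_l$, which exists by completeness. Put $\zeta_i=e_h^{\tilde Q}(z_{i,h})-\mathrm{td}_{i,h}(\tilde Q)$. The sequences $c_i$ and $\zeta_i$ depend on $Q$ only through the pair $(\tilde Q_h,\tilde Q_{h+1})$. Outside an event of probability $2\delta$, we may therefore apply (F1) to $c_i\zeta_i$ and (F2) to $c_i^2$, with $\lambda=B_l$, for all $h$, all $l$ and all such pairs.

Both $\mathrm{td}_{i,h}(Q)+\zeta_i$ and $e_h^Q(z_{i,h})$ are within $3\alpha_l$ of $(\tilde Q_h-g)(z_{i,h})$. Applying (7) to the first gives
$$\sum_{i<k}c_i^2\le\sum_{i<k}c_i\big(\mathrm{td}_{i,h}(Q)+\zeta_i\big)\le\frac14\sum_{i<k}c_i^2+2B_l ,$$
so $\sum_{i<k}c_i^2\le3B_l$. Let $\varrho_{i,h}\in\mathcal D_h$ be the conditional law of $z_{i,h}$. Applying (7) to the second quantity, followed by Jensen's inequality and (F2), gives
$$\sum_{i<k}\chi_l\big(\mathbb E_{\varrho_{i,h}}e_h^Q\big)\le8B_l .$$

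Put $\eta=\epsilon/(2H)$ and $D=\max\{1,d_{BE}(\eta)\}$, and take the least $l$ with $\alpha_l\le\eta/(12\sqrt D)$. Let $w_{k,h}=|\mathbb E_{\varrho_{k,h}}e_h^{Q^k}|$. Lemma B.3 gives $\sum_kw_{k,h}\mathbf 1\{w_{k,h}>\eta\}\le80DB_l/\eta$ for each $h$. By optimism and telescoping,
$$\Delta_k\le\max_aQ_1^k(s_{k,1},a)-V_1^{\pi_k}(s_{k,1})=\sum_h\mathbb E_{\varrho_{k,h}}e_h^{Q^k}\le\frac\epsilon2+\sum_hw_{k,h}\mathbf 1\{w_{k,h}>\eta\}.$$
Hence $N_\epsilon\le320H^2DB_l/\epsilon^2$. The entropy assumption gives $B_l\le(2d_K+1)\log(48H\sqrt D/\epsilon)+\log(H/\delta)$. ∎
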